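\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the minimax optimality of LASSO and SLOPE under double sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhang and Yin showed that sparse group Lasso and sparse group Slope attain the minimax rate of double sparse regression under a normalization condition and a restricted eigenvalue condition. We give a short proof with the same estimators, design conditions and confidence level. The main part of the original argument, a combinatorial bound on the noise, is replaced by one application of Markov's inequality and a one-line comparison of weights. The matching lower bound is proved without packing sets, with a better constant and under a weaker assumption. The only non-elementary tool is the Gaussian isoperimetric inequality. Our Slope bound keeps a factor, at most $2/\sqrt3$, which the original proof sets to one for convenience; an example shows that this factor cannot be removed.
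\end{abstract}

\noindent\textit{Key words}: double sparsity, sparse group Lasso, sparse group Slope, minimax rate.

\section{Introduction}

Suppose that the covariates of a linear model fall into $m$ groups of size $d$. A coefficient vector is double sparse if it involves at most $s$ groups and at most $ss_0$ covariates. The usual convex estimator for this structure is the sparse group Lasso \cite{simon}, whose penalty is the sum of an $\ell_1$ norm and a group norm. Sorting both norms, as in Slope \cite{bogdan}, gives the sparse group Slope \cite{feser,LZY}.

Cai, Zhang and Zhou \cite{cai} proved a minimax lower bound for this model. Under an incoherence assumption, they showed that sparse group Lasso attains it up to a logarithmic term. Li, Zhang and Yin \cite{LZY} removed both the logarithmic term and the incoherence assumption. Under restricted eigenvalue (RE) conditions, they obtained for both estimators the optimal squared error
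\[
\frac{\sigma^2}{n}\Big(s\log\frac{em}{s}+ss_0\log\frac{ed}{s_0}\Big).
\]
Iterative hard thresholding reaches the same rate under a restricted isometry assumption \cite{zhang}. For the two convex estimators under the conditions of \cite{LZY}, we know of no earlier proof other than theirs.

That proof follows the scheme which Bellec, Lecu\'e and Tsybakov \cite{BLT} devised for ordinary sparsity. One bounds the noise by a sorted norm with probability $1/2$, raises the probability by Gaussian concentration, and concludes deterministically. Double sparsity causes difficulty only in the first step: the norm sorts coordinates and groups separately, and the two orders need not agree. To reconcile them, \cite{LZY} uses two families of supports, a covering argument, two sequences of order statistics with a dyadic peeling for each, and a greedy partition of the coordinates analysed by induction.

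We observe that the two orders do not have to be reconciled. If the coordinates are simply listed group by group, those of the $j$-th group occupy positions at most $jd$. The squared weights depend on the position only through its logarithm, so this crude listing costs an additive term of order $\log(2d/s_0)$. Every squared weight already contains such a term.

\subsection{Our contributions}
\begin{itemize}
\item We prove the noise bound of \cite{LZY} (their Lemmas 1 and 2 and Theorem 1) from a single exponential moment, with constant $2\sqrt2$ in place of $4$. None of the constructions listed above is needed.
\item We derive the two estimation bounds (their Theorems 3 and 4) in one argument. This step is that of \cite{BLT,LZY}, and we give it in full. The proofs in \cite{LZY} discard a numerical constant. Our smaller noise constant absorbs it for the Lasso, so the Lasso bound is obtained exactly as displayed there. For Slope it has to be kept (Remark \ref{rem:rho}).
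\item We prove the lower bound (their Theorem 5) with $1/140$ in place of $1/256$, assuming only that the columns are normalized. The Cauchy--Schwarz inequality replaces the packing lemma, the inductive choice of signs and Fano's inequality.
\end{itemize}

\section{Statement of the problem}

\subsection{Model description}
We observe $y=X\beta^*+\xi$, where $X\in\mathbb R^{n\times p}$ is deterministic and $\xi\sim\mathcal N(0,\sigma^2I_n)$. Here $p=md$, and the groups are $G_j=\{(j-1)d+1,\dots,jd\}$ for $j\in[m]=\{1,\dots,m\}$. Fix $s\in[m]$ and $s_0\in[d]$. The set $\mathcal{DS}(s,s_0)$ consists of the vectors with at most $s$ non-zero groups and at most $ss_0$ non-zero entries. Both estimators have the form
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \|y-X\beta\|_n^2+h(\beta),
\end{equation}
where $\|v\|_n^2=\|v\|_2^2/n$ and $h$ is a norm. The results hold for every minimizer.

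\subsection{Notation and preliminaries}
We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum. The restrictions of a vector $u$ and of the columns of $X$ to an index set $S$ are $u_S$ and $X_S$. Let $\|u\|_{1,2}=\sum_j\|u_{G_j}\|_2$. Let $u_{(i)}$ be the $i$-th largest of the numbers $|u_1|,\dots,|u_p|$, and $U_{(j)}$ the $j$-th largest of $\|u_{G_1}\|_2,\dots,\|u_{G_m}\|_2$.

For weights $w_1\ge\dots\ge w_m>0$, put $\tilde w_i=w_{\lceil i/s_0\rceil\wedge m}$ for $i\in[p]$, and
\begin{equation}\label{eq:norm}
\|u\|_w=\sum_{i=1}^p\tilde w_iu_{(i)}+\sqrt{s_0}\sum_{j=1}^mw_jU_{(j)}.
\end{equation}
By the rearrangement inequality, each sum is the maximum over all ways of assigning its weights to the coordinates, or to the groups. In particular $\|\cdot\|_w$ is a norm. The weights and the envelope function of \cite{LZY} are
\[
\lambda_j=\sigma\sqrt{\log\frac{2ed}{s_0}+\frac2{s_0}\log\frac{4em}{j}},\qquad N(u)=\frac{\|u\|_\lambda}{\sqrt n}.
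\]
Fix $\gamma\in(0,1)$ and set
\[
c_0=\frac{2(1+\gamma)}{1-\gamma},\qquad A=\frac{4+\sqrt2}{\gamma\sqrt n},\qquad \lambda^\#=A\lambda_s,\qquad
R=ss_0\log\frac{2ed}{s_0}+2s\log\frac{4em}{s}.
\]
Thus $ss_0\lambda_s^2=\sigma^2R$ and $\sqrt{ss_0}\,\lambda^\#=A\sigma\sqrt R$. In \cite{LZY}, the quantity $R$ is written $ss_0\log(1/\delta(\lambda^\#))$. Finally, define $\rho\ge1$ by
\begin{equation}\label{eq:rho}
\rho^2=\frac{1}{s\lambda_s^2}\sum_{j=1}^s\lambda_j^2=1+\frac2R\log\frac{s^s}{s!}\le\frac43,
\end{equation}
where the inequality uses $s^s/s!\le e^s$ and $R\ge6s$.

Section \ref{sec:noise} bounds the noise. Sections \ref{sec:lasso} and \ref{sec:slope} treat the two estimators, and Section \ref{sec:lower} gives the lower bound. All proofs are in the appendix.

\section{Bound on the stochastic errors}\label{sec:noise}

The three conditions on the design used in this paper are those of \cite{LZY}. This section needs only the first.

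\begin{condition}[Sparse group normalization]\label{c:norm}
We have $\|X_S\|_{op}\le\sqrt n$ for every set $S$ of $s_0$ indices contained in a single group.
\end{condition}

The next lemma is the observation on which the simplification rests. It allows the weight of a group to be charged to all of its $d$ coordinates.

\begin{lemma}\label{lem:weights}
If $i\in G_j$, then $\lambda_j\le\sqrt3\,\tilde\lambda_i$.
\end{lemma}

Because of this lemma, it is enough to control one number per group, namely the Euclidean norm of its $s_0$ largest noise coordinates.

\begin{theorem}\label{thm:median}
Under Condition \ref{c:norm}, with probability at least $1/2$,
\[
\frac1n|\xi^TXu|\le2\sqrt2\,N(u)\qquad\text{for all }u\in\mathbb R^p.
\]
\end{theorem}

Gaussian isoperimetry then gives every confidence level, as in \cite[Appendix E]{BLT}.

\begin{theorem}\label{thm:conc}
Let $c>0$. Suppose that, with probability at least $1/2$, $\frac1n|\xi^TXu|\le cN(u)$ for all $u$. Then for every $\delta_0\in(0,1)$, with probability at least $1-\delta_0/2$,
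\begin{equation}\label{eq:conc}
\frac1n|\xi^TXu|\le cN(u)+\sigma\sqrt{\frac{2\log(1/\delta_0)}{n}}\,\|Xu\|_n\qquad\text{for all }u\in\mathbb R^p.
\end{equation}
\end{theorem}

\section{Main results for sparse group Lasso}\label{sec:lasso}

We need two standard deterministic facts; see \cite[Appendix A]{BLT} and \cite[Lemmas 3 and 4]{LZY}. For weights $w$ as in \eqref{eq:norm}, let
\[
\Lambda_w^2=\sum_{i\le ss_0}\tilde w_i^2=s_0\sum_{j\le s}w_j^2,\qquad
T_w(u)=\sum_{i>ss_0}\tilde w_iu_{(i)}+\sqrt{s_0}\sum_{j>s}w_jU_{(j)}.
\]

\begin{lemma}\label{lem:pen}
For all $u\in\mathbb R^p$ and $\beta\in\mathcal{DS}(s,s_0)$,
\[
\|u\|_w\le2\Lambda_w\|u\|_2+T_w(u),\qquad
\|\beta\|_w-\|\beta+u\|_w\le2\Lambda_w\|u\|_2-T_w(u).
\]
\end{lemma}

\begin{lemma}\label{lem:basic}
If $\hat\beta$ solves \eqref{eq:est} and $u=\hat\beta-\beta^*$, then
\[
\|Xu\|_n^2\le\frac1n\xi^TXu+\frac12\big(h(\beta^*)-h(\hat\beta)\big).
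\]
\end{lemma}

The sparse group Lasso is the estimator \eqref{eq:est} with $h(\beta)=2\lambda^\#(\|\beta\|_1+\sqrt{s_0}\|\beta\|_{1,2})$.

\begin{condition}[Strong sparse group RE]\label{c:lasso}
There is $\theta>0$ such that $\|Xu\|_n\ge\theta\|u\|_2$ whenever
$\|u\|_1+\sqrt{s_0}\|u\|_{1,2}\le(2+c_0)\sqrt{ss_0}\,\|u\|_2$.
\end{condition}

\begin{theorem}\label{thm:lasso}
Let $\beta^*\in\mathcal{DS}(s,s_0)$ and $\delta_0\in(0,1)$. Under Conditions \ref{c:norm} and \ref{c:lasso}, with probability at least $1-\delta_0/2$, the sparse group Lasso obeys
\[
\|\hat\beta-\beta^*\|_2\le(1+\gamma)\sqrt{ss_0}\,\lambda^\#\max\Big\{\frac{2}{\theta^2},\ \frac{\log(1/\delta_0)}{2R}\Big\}.
\]
\end{theorem}

\section{Main results for sparse group Slope}\label{sec:slope}

The sparse group Slope is the estimator \eqref{eq:est} with $h(\beta)=2A\|\beta\|_\lambda$. This penalty does not depend on $s$.

\begin{condition}[Weighted sparse group RE]\label{c:slope}
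There is $\theta>0$ such that $\|Xu\|_n\ge\theta\|u\|_2$ whenever
$\|u\|_\lambda\le(2+c_0)\Lambda_\lambda\|u\|_2$.
\end{condition}

\begin{theorem}\label{thm:slope}
Let $\beta^*\in\mathcal{DS}(s,s_0)$ and $\delta_0\in(0,1)$. Under Conditions \ref{c:norm} and \ref{c:slope}, with probability at least $1-\delta_0/2$, the sparse group Slope obeys
\[
\|\hat\beta-\beta^*\|_2\le(1+\gamma)\sqrt{ss_0}\,\lambda^\#\max\Big\{\frac{2\rho}{\theta^2},\ \frac{\log(1/\delta_0)}{2R}\Big\},
\]
where $\rho\le2/\sqrt3$ is defined in \eqref{eq:rho}.
\end{theorem}

\begin{remark}\label{rem:rho}
Theorem 4 of \cite{LZY} is displayed without $\rho$. This factor is the constant $C$ which their proof explicitly replaces by $1$, and the inequality is false without it.

Indeed, take $n=m=s=2$, $d=s_0=1$, $X=\sqrt2I_2$, $\delta_0=1/2$ and $\beta^*=4A(\lambda_1,\lambda_2)$. Both conditions hold, with $\theta=1$. The objective in \eqref{eq:est} is
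\[
\|\beta^*+\xi/\sqrt2-\beta\|_2^2+4A(\lambda_1\beta_{(1)}+\lambda_2\beta_{(2)}).
\]
Its gradient vanishes at $2A(\lambda_1,\lambda_2)+\xi/\sqrt2$ whenever the entries of this vector are positive and strictly decreasing. As $\gamma\to0$ we have $A\to\infty$, so this event has probability tending to one. Hence
\[
\frac{\|\hat\beta-\beta^*\|_2}{(1+\gamma)\sqrt{ss_0}\,\lambda^\#}\longrightarrow2\rho>2\quad\text{in probability},
\]
whereas the inequality without $\rho$ would bound this ratio by $2$ with probability at least $3/4$.
\end{remark}

\begin{remark}\label{rem:hyp}
In place of Condition \ref{c:norm}, Theorems 3 and 4 of \cite{LZY} formally assume the consequence of it proved there, which is the hypothesis of Theorem \ref{thm:conc} with $c=4$. Our proof covers this formulation too. Theorem \ref{thm:slope} then holds unchanged, and Theorem \ref{thm:lasso} holds with the discarded constant $\rho$ restored as a factor on the right-hand side.
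\end{remark}

\section{Minimax lower bound}\label{sec:lower}

Put $R_0=s\log(em/s)+ss_0\log(ed/s_0)$, so that $R_0\le R\le5R_0$. Each term of $R_0$ is the complexity of an ordinary sparse problem contained in $\mathcal{DS}(s,s_0)$. The two terms can therefore be treated one at a time.

\begin{theorem}\label{thm:lower}
Let $\vartheta>0$, and suppose that every column of $X$ has Euclidean norm at most $\vartheta\sqrt n$. Then
\[
\inf_{\hat\beta}\sup_{\beta^*\in\mathcal{DS}(s,s_0)}\mathbf E\|\hat\beta-\beta^*\|_2^2\ge\frac{\sigma^2R_0}{140\,n\vartheta^2},
\]
where the infimum is over all estimators.
\end{theorem}

One may take for $\vartheta$ the constant $\vartheta_{\max}$ of \cite{LZY}, which is the maximum of $\|X_S\|_{op}/\sqrt n$ over the sets $S$ in Condition \ref{c:norm}. Together with the upper bounds, this gives minimax optimality.

\begin{corollary}\label{cor}
Under the design conditions of Theorem \ref{thm:lasso} or of Theorem \ref{thm:slope}, the corresponding estimator $\hat\beta$ satisfies
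\[
\frac{\sigma^2R_0}{140\,n}\le\inf_{\tilde\beta}\sup_{\beta^*}\mathbf E\|\tilde\beta-\beta^*\|_2^2\le\sup_{\beta^*}\mathbf E\|\hat\beta-\beta^*\|_2^2\le C(\gamma,\theta)\,\frac{\sigma^2R_0}{n},
\]
where the suprema are over $\mathcal{DS}(s,s_0)$ and $C(\gamma,\theta)$ depends only on $\gamma$ and $\theta$.
\end{corollary}

\section{Discussion}

The proof shows that little has to be added to the theory of ordinary sparsity in order to handle double sparsity. After each group is summarized by one number, only $m$ scalars have to be ordered, and Lemma \ref{lem:weights} carries their bounds over to the coordinates.

We have considered fixed designs only. The separate question of which random matrices satisfy Conditions \ref{c:norm}--\ref{c:slope} is studied in \cite[Section 7]{LZY} and is not revisited here. As in that paper, both estimators need $\sigma$ and $s_0$ to be known.

\appendix
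\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:weights}}
We have $\tilde\lambda_i=\lambda_l$ for an index $l\le\lceil jd/s_0\rceil\le2jd/s_0$. Hence
\[
\lambda_j^2-\lambda_l^2=\frac{2\sigma^2}{s_0}\log\frac lj\le2\sigma^2\log\frac{2d}{s_0}\le2\lambda_l^2,
\]
which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:median}}
The $\chi^2$ moment below and the splitting of a group at its $s_0$ largest entries also appear in \cite{LZY}, which builds on \cite{BLT,lounici}. Reading all order statistics off one exponential sum is a standard device from the theory of Orlicz norms.

Let $\phi=X^T\xi/\sqrt n$, and put
\[
a_j=\max_{S\subseteq G_j,\,|S|=s_0}\frac{\|\phi_S\|_2}{\sqrt{s_0}},\qquad
W=\sum_{j=1}^m\exp\Big(\frac{3s_0a_j^2}{8\sigma^2}\Big).
\]

\textbf{Step 1.} By Condition \ref{c:norm}, each vector $\phi_S/\sigma$ occurring here is centered Gaussian, and its covariance matrix has eigenvalues $\mu_1,\dots,\mu_{s_0}\le1$. Therefore
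\[
\mathbf E\exp\Big(\frac{3\|\phi_S\|_2^2}{8\sigma^2}\Big)=\prod_{l=1}^{s_0}\Big(1-\frac{3\mu_l}4\Big)^{-1/2}\le2^{s_0}.
\]
Bounding each maximum by a sum gives $\mathbf EW\le m\binom d{s_0}2^{s_0}\le m(2ed/s_0)^{s_0}$. By Markov's inequality, $W\le2m(2ed/s_0)^{s_0}$ with probability at least $1/2$. Fix an outcome in this event.

The norm $\|\cdot\|_\lambda$ is invariant under permutations of the groups, so we may assume $a_1\ge\dots\ge a_m$. Then $j\exp(3s_0a_j^2/(8\sigma^2))\le W$, and so
\begin{equation}\label{eq:aj}
a_j^2\le\frac{8\sigma^2}3\Big(\log\frac{2ed}{s_0}+\frac1{s_0}\log\frac{2m}j\Big)\le\frac83\lambda_j^2\qquad\text{for all }j\in[m].
\end{equation}

\textbf{Step 2.} The $s_0$ entries of $\phi_{G_j}$ that are largest in absolute value have Euclidean norm $\sqrt{s_0}\,a_j$. Every other entry is therefore at most $a_j$ in absolute value. Using \eqref{eq:aj}, Lemma \ref{lem:weights} and then the rearrangement inequality, we get for every $u$
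\begin{align*}
|\phi^Tu|&\le\sum_{j=1}^ma_j\big(\sqrt{s_0}\,\|u_{G_j}\|_2+\|u_{G_j}\|_1\big)\\
&\le\sqrt{\frac83}\Big(\sqrt{s_0}\sum_{j=1}^m\lambda_j\|u_{G_j}\|_2+\sqrt3\sum_{i=1}^p\tilde\lambda_i|u_i|\Big)\le2\sqrt2\,\|u\|_\lambda.
\end{align*}
Dividing by $\sqrt n$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:conc}}
We use the Gaussian isoperimetric inequality \cite{borell,sudakov} in the following form. If $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $K\subseteq\mathbb R^n$ is closed with $\mathbf P(\xi\in K)\ge1/2$, then the Euclidean distance from $\xi$ to $K$ satisfies
\[
\mathbf P\big(\operatorname{dist}(\xi,K)>\sigma t\big)\le\tfrac12e^{-t^2/2}\qquad\text{for all }t\ge0.
\]
Take $K=\{z:\frac1n|z^TXu|\le cN(u)\text{ for all }u\}$. With probability at least $1-\delta_0/2$, we can write $\xi=z+v$ with $z\in K$ and $\|v\|_2\le\sigma\sqrt{2\log(1/\delta_0)}$. Since $|v^TXu|\le\sqrt n\,\|v\|_2\|Xu\|_n$, inequality \eqref{eq:conc} follows. \qed

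\subsection{Proofs of Lemmas \ref{lem:pen} and \ref{lem:basic}}
The first inequality of Lemma \ref{lem:pen} is the Cauchy--Schwarz inequality, applied to the first $ss_0$ terms of the first sum in \eqref{eq:norm} and to the first $s$ terms of the second.

For the second inequality, let $k=ss_0$. List the coordinates so that $|\beta_1|\ge\dots\ge|\beta_k|$, $\beta_i=0$ for $i>k$, and $|u_{k+1}|\ge\dots\ge|u_p|$. For $i>k$, at most $i-1$ entries of $u$ exceed $|u_i|$ in absolute value, so $|u_i|\ge u_{(i)}$. By the rearrangement, triangle and Cauchy--Schwarz inequalities,
\begin{align*}
\sum_i\tilde w_i(\beta+u)_{(i)}&\ge\sum_{i\le k}\tilde w_i(|\beta_i|-|u_i|)+\sum_{i>k}\tilde w_i|u_i|\\
&\ge\sum_i\tilde w_i\beta_{(i)}-\Lambda_w\|u\|_2+\sum_{i>k}\tilde w_iu_{(i)}.
\end{align*}
The same computation applies to the groups, with $k=s$, weights $\sqrt{s_0}\,w_j$, and Euclidean norms in place of absolute values. Adding the two results proves Lemma \ref{lem:pen}.

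For Lemma \ref{lem:basic}, compare $\hat\beta$ with $(1-t)\hat\beta+t\beta^*$ for $t\in(0,1)$. By optimality of $\hat\beta$ and convexity of $h$,
\[
\|\xi-Xu\|_n^2\le\|\xi-Xu+tXu\|_n^2+t\big(h(\beta^*)-h(\hat\beta)\big).
\]
Expand the square, divide by $2t$, and let $t\to0$. \qed

\subsection{Proof of Theorems \ref{thm:lasso} and \ref{thm:slope}}
For the Lasso, take $w=(\lambda_s,\dots,\lambda_s)$ and $\rho_w=1$. For Slope, take $w=\lambda$ and $\rho_w=\rho$. In both cases $h=2A\|\cdot\|_w$ and $\Lambda_w=\rho_w\sigma\sqrt R$, and the RE condition applies to all $u$ with $\|u\|_w\le(2+c_0)\Lambda_w\|u\|_2$. Put
\[
u=\hat\beta-\beta^*,\quad H=2\Lambda_w\|u\|_2,\quad T=T_w(u),\quad x=\|Xu\|_n,\quad r=\sigma\sqrt{\log(1/\delta_0)}.
\]
We have $\Lambda_\lambda\le\rho\Lambda_w$, and $\lambda_j\le w_j$ for $j\ge s$. So Lemma \ref{lem:pen} gives $\|u\|_\lambda\le\rho H+T$. By Theorems \ref{thm:median} and \ref{thm:conc}, with probability at least $1-\delta_0/2$,
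\begin{equation}\label{eq:noise}
\frac1n\xi^TXu\le\frac{\gamma A}{4+\sqrt2}\Big(2\sqrt2\,(\rho H+T)+\sqrt2\,rx\Big)\le\gamma A\big((H\vee rx)+T\big),
\end{equation}
where we used $2\sqrt2\rho\le4$. Lemmas \ref{lem:pen} and \ref{lem:basic} give $x^2\le\frac1n\xi^TXu+A(H-T)$. Hence
\begin{equation}\label{eq:master}
\frac{x^2}A+(1-\gamma)T\le(1+\gamma)(H\vee rx).
\end{equation}
\begin{enumerate}
\item Suppose $H\le rx$. Then \eqref{eq:master} gives $x\le(1+\gamma)Ar$, so $H\le(1+\gamma)Ar^2$. Since $\Lambda_w\ge\sigma\sqrt R$,
\[
\|u\|_2\le(1+\gamma)A\sigma\sqrt R\cdot\frac{\log(1/\delta_0)}{2R}.
\]
\item Suppose $H>rx$. Then \eqref{eq:master} gives $T\le c_0H/2$, so $\|u\|_w\le H+T\le(2+c_0)\Lambda_w\|u\|_2$. The RE condition and \eqref{eq:master} now give $\theta^2\|u\|_2^2\le x^2\le(1+\gamma)AH$. Thus
\[
\|u\|_2\le(1+\gamma)A\sigma\sqrt R\cdot\frac{2\rho_w}{\theta^2}.
\]
\end{enumerate}
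As $A\sigma\sqrt R=\sqrt{ss_0}\,\lambda^\#$, both theorems follow. \qed

\medskip
To verify Remark \ref{rem:hyp}, use \eqref{eq:conc} with $c=4$. For Slope we have $\|u\|_\lambda\le H+T$, so the final bound in \eqref{eq:noise} is unchanged. For the Lasso, \eqref{eq:master} is replaced by
\[
\frac{x^2}A+\Big(1-\frac{3\gamma}4\Big)T\le(1+\kappa\gamma)(H\vee rx),\qquad\kappa=\frac{4\rho+\sqrt2}{4+\sqrt2}\le\rho\wedge\frac98.
\]
Since $(1+9\gamma/8)/(1-3\gamma/4)\le c_0/2$, the two cases go through with $1+\kappa\gamma\le\rho(1+\gamma)$ in place of $1+\gamma$.

\subsection{Proof of Theorem \ref{thm:lower}}
We use the classical prior with one spike in each of several independent blocks; see \cite{johnstone,su}. Treating the two terms of a rate separately is also standard; see \cite{lounici}. For ordinary sparsity, \cite{BLT} showed that normalized columns suffice.

\textbf{Step 1.} Let $q\ge1$ be real, and let $B_1,\dots,B_k\subseteq[p]$ be disjoint blocks of size $\lfloor q\rfloor$. Put
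\[
M=2\lfloor q\rfloor\ge2\vee q,\qquad \tau^2=\frac{\sigma^2\log M}{2n\vartheta^2}.
\]
Let $\beta^*$ be a sum of $k$ independent spikes, where the $l$-th spike is uniform on the $M$ vectors $\pm\tau e_i$ with $i\in B_l$. Here $e_i$ is the $i$-th coordinate vector.

Fix an estimator $\hat\beta$ and a block $B$, and condition on the spikes in the other blocks. Let $\mathbf P_v$ be the law of $y$ when the spike in $B$ equals $v$, and $\mathbf P_0$ its law when that spike is deleted. Then
\[
\mathbf E_0\big[(d\mathbf P_v/d\mathbf P_0)^2\big]=\exp(\|Xv\|_2^2/\sigma^2)\le\sqrt M.
\]
Let $D_v$ be the event that $v$ is the candidate closest to $\hat\beta$ on $B$, with ties broken in a fixed order. These $M$ events form a partition. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1M\sum_v\mathbf P_v(D_v)\le M^{-3/4}\sum_v\sqrt{\mathbf P_0(D_v)}\le M^{-1/4}\le2^{-1/4}<\frac67.
\]
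Distinct candidates are at least $\sqrt2\tau$ apart, so $\|\hat\beta_B-v_B\|_2^2\ge\tau^2/2$ outside $D_v$. Each block therefore contributes at least $\tau^2/14$ to the Bayes risk. Also $\log(eq)\le(1+1/\log2)\log M\le\frac52\log M$. Summing over the blocks,
\begin{equation}\label{eq:bayes}
\mathbf E\|\hat\beta-\beta^*\|_2^2\ge\frac{k\tau^2}{14}\ge\frac{\sigma^2k\log(eq)}{70\,n\vartheta^2}.
\end{equation}

\textbf{Step 2.} We choose the blocks in two ways. First, take one coordinate from each group and form $s$ blocks from these coordinates, with $(k,q)=(s,m/s)$. Second, form $s_0$ blocks inside each of $G_1,\dots,G_s$, with $(k,q)=(ss_0,d/s_0)$. Both priors are supported on $\mathcal{DS}(s,s_0)$. The maximal risk of $\hat\beta$ is thus at least the average of the two bounds \eqref{eq:bayes}, which equals $\sigma^2R_0/(140\,n\vartheta^2)$. \qed

\subsection{Proof of Corollary \ref{cor}}
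Condition \ref{c:norm} allows $\vartheta=1$ in Theorem \ref{thm:lower}, which gives the first inequality. For the last, let
\[
V=\frac{\|\hat\beta-\beta^*\|_2}{(1+\gamma)A\sigma\sqrt R}.
\]
Taking $\delta_0=e^{-2Rt}$ in Theorem \ref{thm:lasso} or \ref{thm:slope} shows that $\mathbf P(V>t)\le\frac12e^{-2Rt}$ for all $t\ge2\rho/\theta^2$. Integrating,
\[
\mathbf EV^2\le\frac{4\rho^2}{\theta^4}+\frac1{4R^2}\le\frac{6}{\theta^4}+1.
\]
It remains to use $A^2=(4+\sqrt2)^2/(\gamma^2n)$ and $R\le5R_0$. \qed

\begin{thebibliography}{99}

\bibitem{simon} N. Simon, J. Friedman, T. Hastie and R. Tibshirani. A sparse-group lasso. \emph{Journal of Computational and Graphical Statistics}, 22(2):231--245, 2013.

\bibitem{bogdan} M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Cand\`es. SLOPE---adaptive variable selection via convex optimization. \emph{The Annals of Applied Statistics}, 9(3):1103--1140, 2015.

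\bibitem{feser} F. Feser and M. Evangelou. Sparse-group SLOPE: adaptive bi-level selection with FDR-control. arXiv preprint, 2023.

\bibitem{LZY} Z. Li, Y. Zhang and J. Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548, 2023.

\bibitem{cai} T. T. Cai, A. R. Zhang and Y. Zhou. Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Transactions on Information Theory}, 68(9):5975--6002, 2022.

\bibitem{zhang} Y. Zhang, Z. Li, S. Liu and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. \emph{Journal of Machine Learning Research}, 25(369):1--66, 2024.

\bibitem{BLT} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{The Annals of Statistics}, 46(6B):3603--3642, 2018.

\bibitem{lounici} K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{The Annals of Statistics}, 39(4):2164--2204, 2011.

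\bibitem{borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30:207--216, 1975.

\bibitem{sudakov} V. N. Sudakov and B. S. Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. \emph{Journal of Soviet Mathematics}, 9:9--18, 1978.

\bibitem{johnstone} I. M. Johnstone. \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book manuscript, 2019.

\bibitem{su} W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{The Annals of Statistics}, 44(3):1038--1068, 2016.

\end{thebibliography}

\end{document}
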